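\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathsf{F}}
\newcommand{\sO}{\tilde{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\T}{\intercal}

\title{LU factorization with pivoting errors:\\ a lower bound from LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the permutations of an $n\times n$ PLUQ factorization are right, $n$
errors in its triangular factors can be corrected in softly quadratic time.
We study invertible matrices with erroneous permutations, where the pivots may
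have been chosen arbitrarily. Over a fixed finite field, and assuming that
learning parity with noise (LPN) is hard at low noise rates, we prove that
correcting $n$ errors in the permutations and $n$ in the factors is as hard as
matrix multiplication. This holds for all randomized algorithms, even if any
PLUQ factorization of the input is accepted as an answer. Conversely, $s\le n$
errors in total can be handled with $\sO(n^2s^{\omega-2})$ operations over any
field. Under the same assumption, the lower bound extends to $n^\beta$ errors
in the permutations and $n^{2-\beta}$ in the factors for $0<\beta\le1/2$, and
a factorization close to the faulty one cannot be found in polynomial time.
\end{abstract}

\section{Introduction}

A client who receives a slightly wrong result from a server would like to
repair it for less than the cost of computing it again. In linear algebra this
is often possible, even when the server adds no redundancy. Here we show that,
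under a cryptographic assumption, a few wrong pivots can make a faulty
Gaussian elimination useless. Three lines of work are relevant.

\paragraph{Correction without redundancy}
After the verification algorithm of Freivalds~\cite{Fre79}, fast correction
algorithms were found for matrix products and
inverses~\cite{Pag13,GLLPT17,Roc18}. Dumas, van der Hoeven, Pernet and
Roche~\cite{DHPR19} treated the LU factorization of a matrix with generic rank
profile (GRP). On dense inputs, they correct $k$ errors in time
\begin{equation}\label{eq:dhpr}
  \sO(n^2+k^{\omega-2}n^{4-\omega}).
\end{equation}
Their algorithm also applies to $A=PLUQ$ when the permutations $P$ and $Q$ are
right. The first problem they leave open, and the subject of this paper, is to
allow errors in $P$ and $Q$.

\paragraph{Pseudorandom matrices}
The LPN assumption~\cite{BFKL93,Ale03} yields matrices that look random but
have a short description. The two forms used below, a sparse matrix times a
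public one and a low rank matrix plus a sparse one, are
known~\cite{BCGI18,BN25,VZ25}. Braverman and Newman~\cite{BN25} use such
matrices to mask delegated products. Vaikuntanathan and Zamir~\cite{VZ25} use
them to accelerate algorithms and reductions. We borrow from them the principle
that an efficient algorithm cannot notice an exchange between random and
pseudorandom inputs.

\paragraph{Hardness of pivoting}
Row exchanges have been used to encode Boolean values in hardness proofs for
other pivoting problems, such as predicting the pivots of partial
pivoting~\cite{Vav89} or minimizing entry growth~\cite{SU26}. We use them to
encode a secret key.

\subsection{Our setting}

Let $A\in\F^{n\times n}$ be invertible. A \emph{PLUQ factorization} of $A$ is
an identity $A=PLUQ$, where $P,Q$ are permutation matrices, $L$ is unit lower
triangular and $U$ is upper triangular. A \emph{candidate} is any quadruple
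$(\cP,\cL,\cU,\cQ)$ of the same shape. It has \emph{at most $(\pi,k)$ errors}
if $A$ has a PLUQ factorization such that
\begin{itemize}
\item $P,Q$ differ from $\cP,\cQ$ in at most $\pi$ rows altogether, and
\item $L,U$ differ from $\cL,\cU$ in at most $k$ entries altogether.
\end{itemize}
The server may thus choose its pivots freely. Our lower bounds use this
freedom. They say nothing about a server bound to a deterministic pivoting
rule known to the client.

Since $A$ may have many factorizations, we must say which one the client has
to produce. We make the weakest demand, which gives the strongest lower bound.
A \emph{$(\pi,k)$-corrector} is a randomized algorithm that, given $A$ and a
candidate with at most $(\pi(n),k(n))$ errors, returns \emph{some} PLUQ
factorization of $A$ with probability at least $2/3$. It may behave arbitrarily
on other inputs, but we stop it when it exceeds its time bound.

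In the lower bounds, $\F$ is a fixed finite field with $q$ elements, for
instance $q=2$. Algorithms run on a word RAM that can draw random elements
of~$\F$. They need not be algebraic.

\subsection{General outline and main results}

\emph{General notations.}
We write $\#X$ for the number of nonzero entries of $X$, and $\sO$ hides
logarithmic factors. The letter $\omega$ denotes any exponent such that
$n\times n$ matrices can be multiplied in time $O(n^\omega)$, randomization
being allowed. The infimum of these exponents is $\omega_*\ge2$. A problem is
\emph{as hard as matrix multiplication} if every algorithm that solves it in
time $O(n^\tau)$, with $\tau\ge2$, has $\tau\ge\omega_*$. We freely use that
inverses, kernels and rank revealing PLUQ factorizations cost $\sO(n^\omega)$,
and that the latter cost $\sO(ns^{\omega-1})$ for $n\times s$ matrices with
$s\le n$~\cite{IMH82,DPS13}. The exponents that define our constructions are
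taken rational.\medskip

\emph{The assumption.}
A sample of $\Ber(\rho)$ is uniform in $\F$ with probability $\rho$, and zero
otherwise. Two families of distributions are \emph{indistinguishable}, written
$\approx$, if all Boolean circuits of polynomial size tell them apart with
negligible advantage (eventually below every inverse polynomial). For
$0<\delta<1$, the assumption $\LPN(\delta)$ says that, for every polynomial
$m=m(p)$,
\[
  (H,\;Hx+e)\approx(H,\;y),
\]
where $H\in\F^{m\times p}$, $x\in\F^p$ and $y\in\F^m$ are uniform and
$e\sim\Ber(p^{-\delta})^m$. The case $\delta=1/2$ is the noise regime
of~\cite{Ale03}. By \emph{low noise LPN} we mean $\LPN(\delta)$ for every
$\delta<1$. See~\cite{BCGI18,BN25} for discussions of these regimes.\medskip

\emph{Low rank solution.}
In Section~\ref{sec:lowrank} we handle $s=\pi+k\le n$ errors with
$\sO(n^2s^{\omega-2})$ operations, over any field and without any assumption
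(Theorem~\ref{thm:upper}). This is the cost~\eqref{eq:dhpr} with every error
counted $n$ times.\medskip

\emph{Lower bound.}
Section~\ref{sec:main} proves our main result: under low noise LPN,
$(n,n)$-correction is as hard as matrix multiplication
(Theorem~\ref{thm:main}). Under this assumption, \eqref{eq:dhpr} therefore
cannot be extended to erroneous permutations unless $\omega_*=2$. If
$\omega_*>2$, the two theorems locate the total number of errors at which
correction stops being polynomially faster than recomputation. This number is
$n^{1\pm o(1)}$, against $n^{2-o(1)}$ when the permutations are right.\medskip

\emph{Other error regimes.}
In Section~\ref{sec:other} we obtain the same lower bound with fewer wrong
pivots, and also from $\LPN(\delta)$ for a single $\delta$
(Theorem~\ref{thm:few}). In each row below, correction is as hard as matrix
multiplication. The last column is the exponent given by~\eqref{eq:dhpr} for
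the same $k$ and $\pi=0$.
\[
\begin{array}{l|c|c|c}
\text{assumption} & \pi & k & \text{exponent if }\pi=0\\ \hline
\text{low noise LPN} & n & n & 2\\
\text{low noise LPN},\ 0<\beta\le\tfrac12 & n^{\beta} & n^{2-\beta} & \omega-\beta(\omega-2)\\
\LPN(\delta),\ \theta=\delta^2/(1+\delta) & n^{1-\theta} & n^{2-\theta} & \omega-\theta(\omega-2)
\end{array}
\]
Finally, under low noise LPN, no polynomial time algorithm can turn a
candidate with $(n,n)$ errors into a factorization close to it
(Theorem~\ref{thm:near}).

\section{Low rank solution}\label{sec:lowrank}

Every error, wherever it occurs, changes the product $PLUQ$ by a matrix of
rank at most one. We may therefore treat correction as a low rank update of a
factorization, a problem that goes back to Bennett~\cite{Ben65}.
Algorithm~\ref{alg:lowrank} performs the update by blocks. It postpones the
rows and columns that have no pivot yet, as multifrontal solvers
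do~\cite{DR83}.

Let $A'=\cP^\T A\cQ^\T$, and let $\cL^{(j)},\cU^{(j)}$ be the trailing blocks
of order $n-j$ of $\cL,\cU$. At stage $j$, we have eliminated as many pivots
as possible inside the leading $j\times j$ block of $A'$. The Schur complement
is stored as
\begin{equation}\label{eq:state}
  S=\begin{bmatrix}0&S_{12}\\ S_{21}&\cL^{(j)}\cU^{(j)}+\Phi\Psi\end{bmatrix}.
\end{equation}
The postponed rows $S_{12}$ and columns $S_{21}$ are explicit, and the two
products are not evaluated. Rows and columns keep their indices from $A'$.

\begin{algorithm}[ht]
\caption{\texttt{LowRankEC}$(A,\cP,\cL,\cU,\cQ,s)$}\label{alg:lowrank}
\begin{algorithmic}[1]
\Require $A$ invertible, at most $(\pi,k)$ errors, $\max(1,\pi+k)\le s\le n$
\Ensure A PLUQ factorization of $A$, with probability at least $3/4$
\State\label{st:diag} Replace every zero on the diagonal of $\cU$ by $1$
\State\label{st:sketch} Find $\Phi,\Psi$ of inner dimension at most $s$ with $A'-\cL\cU=\Phi\Psi$
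\State $j\gets0$
\While{$j<n$}
  \State $j'\gets\min(j+s,n)$
  \State\label{st:expand} Evaluate the rows and columns $j+1,\dots,j'$ of $S$
  \State\label{st:elim} Eliminate as many pivots as possible with both indices $\le j'$
  \State\label{st:compress} Update $\Phi,\Psi$ and reduce their inner dimension to $\operatorname{rank}\Phi\Psi$
  \State $j\gets j'$
\EndWhile
\State Assemble $A'=P'LUQ'$ and \Return $(\cP P',L,U,Q'\cQ)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Over any field, Algorithm~\ref{alg:lowrank} is correct and uses
$\sO(n^2s^{\omega-2})$ operations.
\end{theorem}

\begin{proof}
Since $A$ is invertible, the entries changed in step~\ref{st:diag} were
already wrong. Replacing the four factors one at a time then shows that
$\Delta=A'-\cL\cU$ has rank at most $s$.

For step~\ref{st:sketch}, draw $\Omega\in\{0,1\}^{n\times8s}$ uniformly and
compute $\Delta\Omega=A'\Omega-\cL(\cU\Omega)$. Until the columns of
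$\Delta\Omega$ span those of $\Delta$, each new one enlarges the span with
probability at least $1/2$. By Markov's inequality, $8s$ columns suffice with
probability at least $3/4$. Assume that they do. Let $\Phi$ be a column basis
of $\Delta\Omega$, and let $\Sigma$ select rows so that $\Sigma\Phi$ is
invertible. Then $\Delta=\Phi\Psi$ for
$\Psi=(\Sigma\Phi)^{-1}(\Sigma A'-(\Sigma\cL)\cU)$. This step costs
$\sO(n^2s^{\omega-2})$.

Next we bound the sizes in~\eqref{eq:state}. The number $t$ of eliminated
pivots is the rank of the leading $j\times j$ block of $A'$. The same block of
$\cL\cU$ is invertible, so $t\ge j-s$, and at most $s$ rows and $s$ columns
are postponed. The matrix $A'-\operatorname{diag}(0,\cL^{(j)}\cU^{(j)})$ has
rank at most $j+s$. Eliminating the same $t$ pivots in it leaves a Schur
complement of rank at most $j+s-t\le2s$, whose trailing block is $\Phi\Psi$.
Hence $\operatorname{rank}\Phi\Psi\le2s$.

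By triangularity, step~\ref{st:expand} only involves the first $j'-j$ columns
of $\cL^{(j)}$ and rows of $\cU^{(j)}$, besides $\Phi$ and $\Psi$.
Step~\ref{st:elim} factors a block of order at most $2s$ and updates at most
$2s$ rows and $2s$ columns. The new trailing block is $\cL^{(j')}\cU^{(j')}$
plus three products. They come from these $j'-j$ columns and rows, from
$\Phi\Psi$, and from the new pivots, so their total inner dimension is at most
$5s$. Step~\ref{st:compress} reduces it to the rank by one rank revealing
factorization on each side. Every iteration thus costs $\sO(ns^{\omega-1})$,
and there are $\lceil n/s\rceil$ of them. At the end,
$t=\operatorname{rank}A'=n$.
\end{proof}

\section{Hiding a product behind the pivots}\label{sec:main}

We now turn a corrector into an algorithm for the product
\[
  C=XY,\qquad X\in\F^{r\times\ell},\quad Y\in\F^{\ell\times r},
\]
where $\ell$ is a little larger than $r$. To this end we build a matrix $A$
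and a candidate with three properties.
\begin{enumerate}
\item The candidate is easy to write down, except for one block. That block
  is $C$ plus a mask that looks uniformly random.
\item The candidate is very close to a true factorization, in which the mask
  is produced by a few secret row exchanges.
\item Every PLUQ factorization of $A$ reveals $C$.
\end{enumerate}
The reduction fills the unknown block with random entries. The corrector
cannot notice this, so it must still factor $A$, and we obtain $C$. The next
three subsections establish these properties in turn.

\subsection{Masks from a secret permutation}

A \emph{mask} consists, for every large $r$, of a power of two $M\ge2$, a
fixed matrix $\Lambda\in\F^{M\times2r}$ with at most one nonzero entry per
row, and a random tuple $(B,G,\Pi,Z)$. Here $B\in\F^{r\times M}$ and
$G\in\F^{2r\times r}$ are public, while the $M\times M$ permutation matrix
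$\Pi$ and $Z\in\F^{r\times r}$ are secret. We require that $\Lambda,B,G$ can
be generated in time $\sO(r^\omega+rM)$, and that
\begin{equation}\label{eq:mask}
  (B,\;G,\;B\Pi\Lambda G+Z)\approx(B,\;G,\;V)
\end{equation}
for an independent uniform $V\in\F^{r\times r}$. Let $h$ be the number of
nonzero columns of $B$. The mask has \emph{type} $(\mu,\beta,\kappa)$ if,
except with negligible probability,
\[
  M=\sO(r^\mu),\qquad h=O(r^\beta),\qquad \#B+\#Z=O(r^\kappa).
\]

\begin{lemma}\label{lem:mask}
Assume $\LPN(\delta)$. Then there are masks
\begin{enumerate}
\item[(i)] of type $(2-\delta,\;2-\delta,\;2-\delta)$;
\item[(ii)] of type $(1,\;1-\delta+\gamma,\;2-\gamma\delta)$, for every
  $0<\gamma\le\delta/(1+\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $H\in\F^{2r\times r}$ uniformly, and compute $G\in\F^{2r\times r}$ of
rank $r$ with $H^\T G=0$. We have $(Hx+e)^\T G=e^\T G$, whereas $y^\T G$ is
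uniform when $y$ is. Let $p\le r$ and $E\sim\Ber(r^{-\delta})^{p\times2r}$.
Applying $\LPN(\delta)$ to one row of $E$ at a time gives
\begin{equation}\label{eq:dual}
  (G,EG)\approx(G,V_0),\qquad V_0\in\F^{p\times r}\text{ uniform}.
\end{equation}

We now describe $E$ by a permutation. Put
\[
  \lambda=\lceil12r^{1-\delta}\rceil,\qquad
  \lambda'=\lceil6pr^{-\delta}+\log_2^2r\rceil .
\]
By Chernoff's bound, a sum of independent indicators with mean at most $t/6$
reaches $t$ with probability at most $2^{-t}$. So, except with negligible
probability, $E$ has at most $\lambda$ nonzero entries per row and at most
$\lambda'$ per column. Let $M$ be the least power of two with
$M\ge p\lambda+2r(q-1)\lambda'$, so that $M=\sO(r+pr^{1-\delta})$.

Fix a matrix $B_0\in\{0,1\}^{p\times M}$ whose rows have disjoint supports of
size $\lambda$. Let $\Lambda$ contain $\lambda'$ copies of every nonzero
multiple of every unit row vector $e_j^\T$. Its other rows, at least
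$p\lambda$ in number, are zero. For each nonzero $E_{ij}$, match an unused
index in the support of row $i$ of $B_0$ with an unused row $E_{ij}e_j^\T$ of
$\Lambda$. Match the remaining indices of these supports with zero rows of
$\Lambda$, and complete the matching to a permutation $\Pi$. Then
\[
  E=B_0\Pi\Lambda .
\]
In the negligible exceptional case we set $\Pi=I$.

For (i), take $p=r$, $B=B_0$ and $Z=0$. Then \eqref{eq:mask} follows
from~\eqref{eq:dual}, and $h=\#B=r\lambda=O(r^{2-\delta})$.

For (ii), take $p=\lceil r^\gamma\rceil$, draw $H'\in\F^{r\times p}$
uniformly, and let $B=H'B_0$ and $Z\sim\Ber(p^{-\delta})^{r\times r}$. Then
\[
  (H',G,H'EG+Z)\approx(H',G,H'V_0+Z)\approx(H',G,V).
\]
The first step is~\eqref{eq:dual}. The second is $\LPN(\delta)$ in dimension
$p$ with $r\le p^{1/\gamma}$ samples, applied to one column at a time. This
proves~\eqref{eq:mask}. Since $\gamma<\delta$, we have $M=\sO(r)$. Moreover
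$h\le p\lambda=O(r^{1-\delta+\gamma})$, and
$\#B\le rh=O(r^{2-\gamma\delta})$ because $\gamma(1+\delta)\le\delta$.
Finally $\#Z\le6r^{2-\gamma\delta}$, except with negligible probability.
\end{proof}

\subsection{Routing by row exchanges}

A choice of pivot can act as a switch. Suppose that $[\,1\ \ {-1}\ \ 0\,]$ and
$[\,1\ \ 0\ \ {-1}\,]$ are both available as pivot rows. Elimination turns a
later row $[\,b\ \ 0\ \ 0\,]$ into $[\,0\ \ b\ \ 0\,]$ or into
$[\,0\ \ 0\ \ b\,]$, according to the choice. We connect such switches into a
network that applies $\Pi$.

The Bene\v s network has layers $0,\dots,d$ of $M$ vertices each, where
$d=2\log_2M-1$. Every vertex $v$ outside the last layer has two successors in
the next layer, a \emph{straight} one $\sigma_0(v)$ and a \emph{crossing} one
$\sigma_1(v)$. Both maps $\sigma_0$ and $\sigma_1$ are injective. Every
bijection from layer $0$ to layer $d$ is realized by $M$ vertex-disjoint
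paths~\cite{Ben64}, \cite[\S3.2]{Lei92}.

Order the $\nu=(d+1)M$ vertices by layers. For $i\in\{0,1\}$, let
$N_i\in\F^{\nu\times\nu}$ have ones at the positions $(v,\sigma_i(v))$ and
zeros elsewhere. Both matrices are strictly upper triangular. We index the
columns of $B$ by layer $0$ and the rows of $\Lambda$ by layer $d$. When
needed, we pad them with zeros to sizes $r\times\nu$ and $\nu\times2r$.

Given one more matrix $R\in\F^{\ell\times r}$, put
\[
\begin{aligned}
  X_1&=\begin{bmatrix}X&-X&0&0\end{bmatrix},\\
  X_2&=\begin{bmatrix}R^\T&-R^\T&R^\T&-R^\T\end{bmatrix},
\end{aligned}
\qquad
Y_1=\begin{bmatrix}R\\R\\R\\R\end{bmatrix},\qquad
Y_2=\begin{bmatrix}0\\Y\\Y\\0\end{bmatrix}.
\]
These satisfy
\begin{equation}\label{eq:orth}
  X_1Y_2=-C,\qquad X_1Y_1=X_2Y_1=X_2Y_2=0 .
\end{equation}
The matrix to be factored is
\begin{equation}\label{eq:A}
A=\begin{bmatrix}
 I&0&Y_1&0&0&Y_2\\
 0&I-N_0&0&-\Lambda&0&-\Lambda G\\
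 X_1&B&I&0&0&0\\
 0&0&0&I&0&G\\
 0&I-N_1&0&-\Lambda&I&-\Lambda G\\
 X_2&0&0&0&0&I
\end{bmatrix}.
\end{equation}
Its diagonal blocks have orders $4\ell,\nu,r,2r,\nu,r$. Thus $n=4\ell+n_0$,
where $n_0=2\nu+4r$.

A \emph{setting} of the switches is a diagonal matrix
$D\in\{0,1\}^{\nu\times\nu}$. It chooses the crossing successor of $v$ if
$D_{vv}=1$, and the straight one otherwise. Let $P_D$ exchange row $v$ of the
second block with row $v$ of the fifth block, for all $v$ with $D_{vv}=1$.
Write $\bar D=I-D$ and
\begin{gather*}
  N=\bar DN_0+DN_1,\qquad \bar N=DN_0+\bar DN_1,\\
  J=(I-N)^{-1},\qquad K=(I-\bar N)J .
\end{gather*}
Since $J=I+N+\dots+N^d$, row $v$ of $J$ is the indicator vector of the path
that starts at $v$ and follows the setting to the last layer.

\begin{lemma}\label{lem:factor}
For every setting $D$, the matrix $A$ has the PLUQ factorization
$A=P_DL_DU_D$, with $Q=I$, where
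\[
L_D=\begin{bmatrix}
 I\\
 0&I\\
 X_1&BJ&I\\
 0&0&0&I\\
 0&K&0&(K-I)\Lambda&I\\
 X_2&0&0&0&0&I
\end{bmatrix},
\]
\[
U_D=\begin{bmatrix}
 I&0&Y_1&0&0&Y_2\\
 &I-N&0&-\Lambda&D&-\Lambda G\\
 &&I&BJ\Lambda&-BJD&C+BJ\Lambda G\\
 &&&I&0&G\\
 &&&&\bar D-KD&0\\
 &&&&&I
\end{bmatrix}.
\]
In particular, $A$ is invertible and has GRP.
\end{lemma}

\begin{proof}
The matrices $I-N$ and $K$ are unit upper triangular. So $\bar D-KD$ is upper
triangular with diagonal entries $\pm1$, and so is $U_D$.

The matrix $P_DA$ differs from $A$ only in its second and fifth block rows,
which are
\[
\begin{bmatrix}0&I-N&0&-\Lambda&D&-\Lambda G\end{bmatrix},\quad
\begin{bmatrix}0&I-\bar N&0&-\Lambda&\bar D&-\Lambda G\end{bmatrix}.
\]
Block rows 1, 2 and 4 of $L_DU_D$ are those of $U_D$, and agree with $P_DA$.
Using $J(I-N)=I$ and $K(I-N)=I-\bar N$, block rows 3, 5 and 6 are
\[
\begin{bmatrix}
 X_1&B&X_1Y_1+I&0&0&X_1Y_2+C\\
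 0&I-\bar N&0&-\Lambda&\bar D&-\Lambda G\\
 X_2&0&X_2Y_1&0&0&X_2Y_2+I
\end{bmatrix}.
\]
They agree with $P_DA$ by~\eqref{eq:orth}. We conclude using $P_D^2=I$. The
last claim is the case $D=0$.
\end{proof}

For $W\in\F^{r\times r}$, define the candidate
\[
  \cC(W)=(I,\;L_0,\;\cU,\;I),
\]
where $\cU$ is $U_0$ with block $(3,6)$ replaced by $W$. Both $A$ and $\cC(W)$
can be written down in time $O(n^2)$ from $X,Y,R,\Lambda,B,G,W$. Indeed, $C$ no
longer occurs, the rows of $\Lambda G$ are multiples of rows of $G$, and the
rows of $J$ and $K$ have $O(d)$ nonzero entries.

\begin{lemma}\label{lem:close}
If $W=C+B\Pi\Lambda G+Z$, then $\cC(W)$ has at most
$\bigl(2hd,\;O(d^3\,\#B)+\#Z\bigr)$ errors.
\end{lemma}

\begin{proof}
Realize $\Pi$ by vertex-disjoint paths, and keep the $h$ paths that start at
the nonzero columns of $B$. Let $D_{vv}=1$ exactly when one of them leaves $v$
by the crossing edge. Then $\#D\le hd$, so $P_D$ moves at most $2hd$ rows.
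Also $BJ\Lambda=B\Pi\Lambda$, so block $(3,6)$ of $U_D$ is $W-Z$. It remains
to compare $(L_D,U_D)$ with $(L_0,U_0)$ outside this block.

The blocks $BJ$, $BJ\Lambda$ and $BJD$ have at most $(d+1)\#B$ nonzero entries
each, whatever the setting. The blocks $I-N$ and $D$ change in $O(hd)$
entries.

The only other blocks that depend on $D$ are $K$, $(K-I)\Lambda$ and
$\bar D-KD$. Row $v$ of $K$ is row $v$ of $J$, minus the row of $J$ at the
successor of $v$ that is not chosen (if $v$ has successors). So all rows of
these three blocks have $O(d)$ nonzero entries. Call $v$ \emph{touched} if the
straight path from $v$, including $v$ itself, contains a vertex $u$ with
$D_{uu}=1$. Since $\sigma_0$ is injective, at most $hd(d+1)$ vertices are
touched. If $v$ is untouched, row $v$ of $J$ is the same as in the setting
$0$, and row $v$ of $JD$ vanishes. Hence row $v$ of the three blocks can only
change if $v$ or $\sigma_1(v)$ is touched. Since $\sigma_1$ is injective,
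there are $O(hd^2)$ such rows, giving $O(hd^3)$ changes. Finally, $h\le\#B$.
\end{proof}

\subsection{Recovering the product from any factorization}

The corrector may return pivots unrelated to those of Lemma~\ref{lem:factor},
so $C$ need not appear anywhere in its output. For arithmetic circuits, one
would pass from a factorization to a product by differentiating the
determinant~\cite{BS83}. Here the corrector is a black box, and we proceed
differently. The last $m$ pivots of any factorization give some $m\times m$
submatrix of $A^{-1}$. The role of $R$ is to make every such submatrix
determine almost all of $C$.

Let $c=\lceil3\log_2\ell\rceil$, and assume that $c\le r$ and $2r\le\ell$. We
call $R$ \emph{spread} if any $2r$ of its rows have rank greater than $r-c$.

\begin{algorithm}[ht]
\caption{\texttt{Extract}$(X,Y,R,P,L,U,Q)$}\label{alg:extract}
\begin{algorithmic}[1]
\Require $R$ is spread, and $PLUQ$ is a factorization of the matrix~\eqref{eq:A}
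\Ensure $C=XY$
\State $m\gets n_0+8r$
\State $T\gets U_{22}^{-1}L_{22}^{-1}$, where $L_{22},U_{22}$ are the trailing blocks of order $m$
\State\label{st:sub} From $T$, obtain $R_1CR_2^\T$, where $R_1,R_2$ each consist of $2r$ rows of $R$
\State For $i=1,2$, extend a row basis of $R_i$ by unit vectors to an invertible $S_i$
\State\label{st:missing} Compute the missing rows and columns of $C'=S_1XYS_2^\T$ directly
\State \Return $S_1^{-1}C'(S_2^\T)^{-1}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:extract}
A uniform $R$ is spread with probability at least $1-\ell^{-r}$.
Algorithm~\ref{alg:extract} is correct and runs in time
$\sO(n_0^\omega+n^2)$.
\end{lemma}

\begin{proof}
If $2r$ given rows have rank at most $r-c$, they all vanish on some subspace
of dimension $c$. There are at most $q^{cr}$ such subspaces, and for each of
them this has probability $q^{-2cr}$. Summing over the choices of rows bounds
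the failure probability by $\ell^{2r}q^{-cr}\le\ell^{-r}$.

Next we determine the leading block of order $4\ell$ of $A^{-1}$. Suppose that
$A$ maps the block vector $(x_1,\dots,x_6)$ to $(y,0,\dots,0)$. The fourth
block row gives $x_4+Gx_6=0$, so the second gives $x_2=0$. The third and sixth
give $x_3=-X_1x_1$ and $x_6=-X_2x_1$. The first then reads $(I-\Theta)x_1=y$,
where $\Theta=Y_1X_1+Y_2X_2$. By~\eqref{eq:orth}, we have $\Theta^2=-Y_1CX_2$
and $\Theta^3=0$. The leading block of $A^{-1}$ is therefore
\begin{equation}\label{eq:inv}
  I+Y_1X_1+Y_2X_2-Y_1CX_2 .
\end{equation}

The matrix $T$ is the trailing block of $U^{-1}L^{-1}=QA^{-1}P$. It is thus a
submatrix of $A^{-1}$ whose row and column indices are known. At least $8r$ of
its row indices lie in the first block, and so do at least $8r$ of its column
indices. Up to sign, $Y_1$ and $X_2^\T$ consist of four copies of $R$. We can
therefore keep $2r$ row indices that correspond to different rows of $R$, and
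likewise $2r$ column indices. On these indices, the first three terms
of~\eqref{eq:inv} can be computed in time $\sO(r^\omega)$. Subtracting them
and adjusting signs gives $R_1CR_2^\T$, as required in step~\ref{st:sub}.

We select the row bases among the rows of $R_1$ and $R_2$. Since $R$ is
spread, each $S_i$ has fewer than $c$ added rows. So $C'$ is known except for
fewer than $c$ rows and $c$ columns. In step~\ref{st:missing}, each of these
takes three matrix-vector products, that is, $O(r\ell)$ operations. All other
steps work with matrices of order at most $m=O(n_0)$.
\end{proof}

\subsection{Multiplying with a corrector}

Algorithm~\ref{alg:mul} puts the pieces together. Note that it never generates
the secret part of the mask.

\begin{algorithm}[ht]
\caption{\texttt{Multiply}$(X,Y)$}\label{alg:mul}
\begin{algorithmic}[1]
\Require $X\in\F^{r\times\ell}$, $Y\in\F^{\ell\times r}$; a mask and a corrector as in Proposition~\ref{prop:red}
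\Ensure $XY$, with probability at least $1/3$ for large $r$
\State Generate $\Lambda,B,G$
\State Pick $R\in\F^{\ell\times r}$ and $W\in\F^{r\times r}$ uniformly at random
\State Build the matrix $A$ of~\eqref{eq:A} and the candidate $\cC(W)$
\State\label{st:call} Run the corrector on them, obtaining $(P,L,U,Q)$
\State \Return \texttt{Extract}$(X,Y,R,P,L,U,Q)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:red}
Let $\beta,\kappa>0$. Suppose that for every $\eta>0$ there is a mask of type
$(1+\eta,\beta+\eta,\kappa+\eta)$. Then $(n^\beta,n^\kappa)$-correction is as
hard as matrix multiplication.
\end{proposition}

\begin{proof}
Take a corrector that runs in time $O(n^\tau)$, with $\tau\ge2$. We may assume
that $\omega_*>2$. Fix $\varepsilon>0$, let
$\ell=\lceil r^{1+\varepsilon}\rceil$, and use a mask with
\begin{equation}\label{eq:eta}
  0<\eta<\varepsilon\cdot\min\{\beta,\;\kappa,\;1-2/\omega_*\}.
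\end{equation}
Then $d=O(\log r)$ and $n_0=\sO(r^{1+\eta})$. As $\eta<\varepsilon$, we get
$r^{1+\varepsilon}\le n=O(\ell)$.

We claim that, for all large $r$ and all $X,Y$, step~\ref{st:call} returns a
PLUQ factorization of $A$ with probability at least $1/2$. Otherwise, fix a
counterexample $X,Y$ for infinitely many $r$. Consider the following test on a
triple $(B,G,V)$. It picks $R$, builds $A$ and $\cC(C+V)$, runs the corrector,
and accepts if the result is a PLUQ factorization of $A$. With $X,Y$ built in,
this is a randomized circuit of size polynomial in $r$.

If $V$ is uniform, then so is $C+V$, and the test accepts with probability
less than $1/2$. Now let $V=B\Pi\Lambda G+Z$. By Lemma~\ref{lem:close}, except
with negligible probability, the candidate has at most
$(\sO(r^{\beta+\eta}),\sO(r^{\kappa+\eta}))$ errors. By~\eqref{eq:eta}, this is
at most $(n^\beta,n^\kappa)$ for large $r$. The test then accepts with
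probability at least $2/3-o(1)$. After fixing its random choices suitably,
this contradicts~\eqref{eq:mask}, and the claim is proved.

By Lemma~\ref{lem:extract}, Algorithm~\ref{alg:mul} thus returns $XY$ within
time $\sO(\ell^\tau+r^{(1+\eta)\omega})$, with probability at least $1/3$. We
stop any run that takes longer. Repetition and Freivalds' test~\cite{Fre79}
reduce the failure probability to any inverse polynomial, at the price of
logarithmic factors.

A product of two $\ell\times\ell$ matrices splits into
$\lceil\ell/r\rceil^2=O(r^{2\varepsilon})$ products of this shape. Any
dimension can be padded to one of the form $\lceil r^{1+\varepsilon}\rceil$,
increasing it by at most a constant factor. Letting $\omega$ tend to
$\omega_*$, we obtain
\[
  (1+\varepsilon)\,\omega_*\le
  2\varepsilon+\max\{(1+\varepsilon)\,\tau,\;(1+\eta)\,\omega_*\}.
\]
If the second term attained the maximum, we would have
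$\varepsilon(\omega_*-2)\le\eta\,\omega_*$, contrary to~\eqref{eq:eta}. Hence
$\omega_*\le\tau+2\varepsilon$. This holds for every $\varepsilon>0$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume low noise LPN over the fixed finite field $\F$. If there is an
$(n,n)$-corrector that runs in time $O(n^\tau)$, with $\tau\ge2$, then for
every $\varepsilon>0$ a randomized algorithm multiplies $n\times n$ matrices
over $\F$ in time $O(n^{\tau+\varepsilon})$.
\end{theorem}

\begin{proof}
Given $\eta>0$, Lemma~\ref{lem:mask}(i) with $\delta>1-\eta$ provides a mask
of type $(1+\eta,1+\eta,1+\eta)$. Apply Proposition~\ref{prop:red} with
$\beta=\kappa=1$.
\end{proof}

\begin{remark}
The hard instances are quite restricted. The matrix $A$ has GRP, we have
$\cP=\cQ=Q=I$, and the true $P$ is a product of disjoint transpositions. So
the theorem also holds for PLU factorizations, which use row exchanges only.
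\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} only uses LPN with $m=2p$ samples, that
is, for random codes of rate $1/2$.
\end{remark}

\section{Other error regimes}\label{sec:other}

\subsection{Few wrong pivots}

In Theorem~\ref{thm:main}, a large part of the permutation may be wrong. One
could still hope to keep~\eqref{eq:dhpr} when, say, only $n^{0.01}$ pivots are
misplaced. The second mask excludes this as well (under low noise LPN, and
unless $\omega_*=2$). It spends the secret pivots on a matrix of low rank, and
uses errors in $\cU$ to hide that its rank is low.

\begin{theorem}\label{thm:few}
Over a fixed finite field, the following problems are as hard as matrix
multiplication:
\begin{enumerate}
\item[(i)] $(n^\beta,n^{2-\beta})$-correction for any $0<\beta\le1/2$,
  assuming low noise LPN;
\item[(ii)] $(n^{1-\theta},n^{2-\theta})$-correction for
  $\theta=\delta^2/(1+\delta)$, assuming only $\LPN(\delta)$.
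\end{enumerate}
\end{theorem}

\begin{proof}
For (i), use Lemma~\ref{lem:mask}(ii) with
$\gamma=\beta\delta\le\delta/(1+\delta)$. As $\delta$ tends to $1$, the type
of the mask tends to $(1,\beta,2-\beta)$. For (ii), take
$\gamma=\delta/(1+\delta)$, which gives the type $(1,1-\theta,2-\theta)$. In
both cases Proposition~\ref{prop:red} applies.
\end{proof}

For instance, $\LPN(1/2)$ gives the lower bound for $(n^{5/6},n^{11/6})$
errors.

\subsection{Nearby factorizations}

So far the client has been allowed to discard the candidate. If it must return
a factorization that resembles the candidate, as in~\cite{DHPR19}, then
recomputation is no longer an option and the problem is much harder.

\begin{theorem}\label{thm:near}
Assume low noise LPN over the fixed finite field $\F$, and let
$0<\varepsilon\le1$. No randomized polynomial time algorithm, given $A$ and a
candidate with at most $(n,n)$ errors, returns with probability at least $2/3$
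a PLUQ factorization of $A$ such that $\#(U-\cU)\le n^{2-\varepsilon}$.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. Take $X$, $Y$ and $R$ to be zero, let
$\ell=\lceil r^{1+\varepsilon/2}\rceil$, and use a mask of type
$(1+\eta,1+\eta,1+\eta)$ with $\eta<\varepsilon/2$. Given $(B,G,V)$, run the
algorithm on $A$ and $\cC(V)$, and accept if it returns a factorization as in
the statement. If $V=B\Pi\Lambda G+Z$, Lemma~\ref{lem:close} shows that this
test accepts with probability at least $2/3-o(1)$.

Now let $V$ be uniform, and hence independent of $A$. The permutations
determine the triangular factors, so $A$ has at most $(n!)^2$ PLUQ
factorizations. For each of them, at most $(qr^2)^{n^{2-\varepsilon}}$ values
of $V$ satisfy $\#(U-\cU)\le n^{2-\varepsilon}$. We have $n=O(r^{3/2})$ and
$n^{2-\varepsilon}=O(r^{2-\varepsilon^2/2})$. So the test can accept only
$q^{o(r^2)}$ of the $q^{r^2}$ values of $V$. This
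contradicts~\eqref{eq:mask}.
\end{proof}

\section{Conclusion}

Over a fixed finite field, with arbitrary pivoting and under low noise LPN, a
linear number of errors makes a PLUQ factorization as expensive to repair as
to recompute, up to a factor $n^{o(1)}$. With polynomially fewer errors, a low
rank update is faster whenever $\omega_*>2$.

We leave the following questions open.
\begin{itemize}
\item We proved hardness on the curve $\pi k=n^2$ for $\pi=n^\beta$ with
  $0<\beta\le1/2$ or $\beta=1$. Does it hold for $1/2<\beta<1$? Is correction
  faster than multiplication whenever $\pi\le k$ and
  $(\pi+1)k\le n^{2-\varepsilon}$?
\item What is the exact exponent of correction for $n^\alpha$ errors in total,
  when $\alpha<1$?
\item Can LPN be replaced in Theorem~\ref{thm:main} by a worst-case
  assumption, or removed altogether?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ale03} M.~Alekhnovich. More on average case vs approximation
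complexity. In \emph{FOCS}, 2003.

\bibitem{BS83} W.~Baur and V.~Strassen. The complexity of partial derivatives.
\emph{Theoret. Comput. Sci.}, 22, 1983.

\bibitem{Ben64} V.~E. Bene\v s. Optimal rearrangeable multistage connecting
networks. \emph{Bell System Tech. J.}, 43, 1964.

\bibitem{Ben65} J.~M. Bennett. Triangular factors of modified matrices.
\emph{Numer. Math.}, 7, 1965.

\bibitem{BFKL93} A.~Blum, M.~Furst, M.~Kearns, and R.~J. Lipton. Cryptographic
primitives based on hard learning problems. In \emph{CRYPTO}, 1993.

\bibitem{BCGI18} E.~Boyle, G.~Couteau, N.~Gilboa, and Y.~Ishai. Compressing
vector OLE. In \emph{ACM CCS}, 2018.

\bibitem{BN25} M.~Braverman and S.~Newman. Practical secure delegated linear
algebra with trapdoored matrices. arXiv:2502.13060, 2025.

\bibitem{DR83} I.~S. Duff and J.~K. Reid. The multifrontal solution of
indefinite sparse symmetric linear equations. \emph{ACM Trans. Math.
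Software}, 9, 1983.

\bibitem{DHPR19} J.-G. Dumas, J.~van der Hoeven, C.~Pernet, and D.~S. Roche.
LU factorization with errors. In \emph{ISSAC}, 2019. arXiv:1901.10730.

\bibitem{DPS13} J.-G. Dumas, C.~Pernet, and Z.~Sultan. Simultaneous
computation of the row and column rank profiles. In \emph{ISSAC}, 2013.

\bibitem{Fre79} R.~Freivalds. Fast probabilistic algorithms. In \emph{MFCS},
1979.

\bibitem{GLLPT17} L.~G\k{a}sieniec, C.~Levcopoulos, A.~Lingas, R.~Pagh, and
T.~Tokuyama. Efficiently correcting matrix products. \emph{Algorithmica}, 79,
2017.

\bibitem{IMH82} O.~H. Ibarra, S.~Moran, and R.~Hui. A generalization of the
fast LUP matrix decomposition algorithm and applications. \emph{J.
Algorithms}, 3, 1982.

\bibitem{Lei92} F.~T. Leighton. \emph{Introduction to Parallel Algorithms and
Architectures: Arrays, Trees, Hypercubes}. Morgan Kaufmann, 1992.

\bibitem{Pag13} R.~Pagh. Compressed matrix multiplication. \emph{ACM Trans.
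Comput. Theory}, 5, 2013.

\bibitem{Roc18} D.~S. Roche. Error correction in fast matrix multiplication
and inverse. In \emph{ISSAC}, 2018.

\bibitem{SU26} R.~Shah and J.~Urschel. Entry growth in Gaussian elimination.
arXiv:2608.19189, 2026.

\bibitem{VZ25} V.~Vaikuntanathan and O.~Zamir. Improving algorithmic
efficiency using cryptography. Preprint, 2025.

\bibitem{Vav89} S.~A. Vavasis. Gaussian elimination with pivoting is
P-complete. \emph{SIAM J. Discrete Math.}, 2, 1989.

\end{thebibliography}

\end{document}
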